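# Arbitrary limit sets of first-order descent methods in switched-mode systems optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sets can occur as the set of weak accumulation points of a first-order method for a relaxed switched-mode Optimal Control Problem (OCP). The methods considered satisfy a sufficient descent inequality with a constant δ > 0 and drive the optimality function to zero. Armijo gradient projection with a bounded trial step is one of them. The limit set of such a method is always a continuum of stationary schedules, and we prove a converse. For every δ there is a single system with three nilpotent linear modes that has the following property. Given any nonempty weakly compact connected set of relaxed schedules of the first two modes, there is a linear terminal cost for which every such method has exactly this limit set. This holds from every initial schedule that uses the third mode for a total time of at least δ, and the costs converge to the global minimum. With two linear modes and an analogous condition on the initial schedule, every continuum in a Euclidean space is obtained up to similarity.

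**Keywords:** Switched-mode control systems; Relaxed schedules; Gradient methods; Numerical consistency; Limit sets

## 1. Introduction

Gradient-based algorithms are the standard tool for computing the switching times and the mode sequence of a switched-mode system (see e.g. [1–4]). Their convergence theory follows the pattern of Polak [5]: the costs decrease, an optimality function tends to zero, and every accumulation point of the iterates is stationary. This does not say that the computed schedules, or the computed trajectories, approach a limit. Azhmyakov and Juarez [1] point out that the consistency analysis of these methods is incomplete, and they address it by means of convex relaxations.

For smooth nonconvex costs one cannot expect convergence, because of the spiral valleys of Curry [6] and of Palis and de Melo [7]. For polynomial or analytic costs in finite dimension such valleys do not exist. Bounded gradient trajectories converge by the theorem of Łojasiewicz [8], and so do the bounded iterates of a large class of descent methods [9,10]. This has been extended to OCPs with unconstrained controls and a quadratic control cost [11,12].

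A switched-mode OCP has no control cost, and the Łojasiewicz inequality fails already for quadratic forms of compact operators [13]. The gradient flows of nonnegative quadratic forms nevertheless converge. The closest negative result known to us is due to Park and Pego [14]. They construct special initial data for which a nonlocal gradient flow with a cubic nonlinearity has a one-dimensional limit set.

Our aim is to find out how much more than the classical consistency statement is true for the simplest data, namely linear modes and a linear cost. We consider all methods that satisfy the descent conditions of Definition 1 with a given constant δ. As far as the topology of the limit set is concerned, nothing more is true. Theorem 1 gives one three-mode system for which a suitable cost makes the limit set equal to any prescribed continuum of two-mode schedules. The continuum may be infinite-dimensional, and it may consist of all two-mode schedules. The conclusion holds simultaneously for all methods of the class and for all initial schedules that use the third mode for a total time of at least δ. The obstruction therefore lies in the problem, and no choice of method within the class removes it. Theorem 2 treats two modes and finite-dimensional continua.

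The proof builds an infinitely long valley, in the spirit of [6,7], inside the graph of a polynomial functional. We use the universal differential equation of Bournez and Pouly [15], a sampling device related to [16,17], classical averaging, and the algebra of iterated integrals [18]. Two steps are new. One is an encoding of a singular differential equation in a single component of the schedule. The other is a trapping argument that depends on the length of the valley and not on the update rule.

The paper is organized as follows. Section 2 formulates the OCP. Section 3 introduces the class of methods and states the main results. Section 4 constructs a scalar differential equation that generates a prescribed continuum. Section 5 converts this equation into a switched-mode OCP. Section 6 analyses the descent sequences and completes the proofs. Section 7 contains concluding remarks.

## 2. Problem formulation and preliminaries

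Consider the switched-mode system

$$\dot x(t)=\sum_{k=1}^K q_k(t)f_k(x(t))\quad\text{a.e. on }[0,1],\qquad x(0)=x_0\in\mathbb R^n. \tag{1}$$

An *ordinary schedule* $q$ takes its values among the coordinate unit vectors of $\mathbb R^K$. The set of *relaxed schedules* is

$$\mathcal Q_K:=\Big\{q\in L^2([0,1];\mathbb R^K)\ \Big|\ q_k\ge0,\ \sum_kq_k=1\ \text{a.e.}\Big\}.$$

With $x^q$ the solution of (1), the relaxed OCP is

$$\text{minimize } J(q):=\varphi(x^q(1))\quad\text{over } q\in\mathcal Q_K. \tag{2}$$

We assume that $f_k$ and $\varphi$ are of class $C^2$ and that the trajectories are uniformly bounded. This holds in the *linear case* $f_k(x)=A_kx$, $\varphi(x)=\langle c,x\rangle$.

The set $\mathcal Q_K$ always carries the weak topology of $L^2$. It is compact and is metrized by $\max_t|\int_0^t(q-q')|$. A *continuum* is a nonempty compact connected set. The *limit set* of a sequence or a curve is the set of its subsequential limits. We identify $\mathcal Q_2$ with the face $\{q_3=0\}$ of $\mathcal Q_3$. Through the component $q_1$ we also identify it with

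$$\mathcal B:=\{\chi\in L^2(0,1)\mid 0\le\chi\le1\}.$$

Recall the following standard facts. The gradient of $J$ has the components $\langle\lambda(t),f_k(x^q(t))\rangle$, where $\lambda$ is the adjoint state. The map $\nabla J$ is Lipschitz from $(\mathcal Q_K,\|\cdot\|_1)$ to $L^\infty$. The maps $q\mapsto x^q$ and $q\mapsto\nabla J(q)$ take weak convergence to uniform convergence. Hence $J$ and the *optimality function*

$$\theta(q):=\max_{q'\in\mathcal Q_K}\langle\nabla J(q),q-q'\rangle$$

are weakly continuous. A schedule is *stationary* if $\theta(q)=0$. This condition is the Pontryagin Maximum Principle for (2).

## 3. First-order methods and their limit sets

**Definition 1.** Let $\delta>0$. A sequence $(q^j)_{j\ge0}$ in $\mathcal Q_K$, with steps $\Delta_j:=q^{j+1}-q^j$, is a *δ-descent sequence* if $\theta(q^j)\to0$ and

$$J(q^j)-J(q^{j+1})\ \ge\ \delta\,\|\Delta_j\|_1\big(\|\Delta_j\|_1+\theta(q^j)\big)\quad\text{for all }j. \tag{3}$$

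Inequality (3) is a weak form of the descent conditions of [9,10]. Fix $\alpha,\beta\in(0,1)$ and $\bar\gamma>0$, and let $\hat q$ be an ordinary schedule that attains the maximum in $\theta(q)$. Consider three rules for passing from $q$ to $q^+$. In each of them $i\ge0$ is the smallest integer for which the stated inequality holds.

* **Gradient projection.** Put $q^+=\mathrm{Pr}_{\mathcal Q_K}(q-\gamma\nabla J(q))$ with $\gamma=\beta^i\bar\gamma$, subject to $J(q)-J(q^+)\ge\alpha\langle\nabla J(q),q-q^+\rangle$.
* **Conditional gradient.** Put $q^+=q+\gamma(\hat q-q)$ with $\gamma=\beta^i\min\{1,\bar\gamma\theta(q)\}$, subject to $J(q)-J(q^+)\ge\alpha\gamma\theta(q)$.
* **Mode insertion.** Replace $q$ by $\hat q$ on a set of measure $\gamma$ on which $\langle\nabla J(q)(t),q(t)-\hat q(t)\rangle$ has mean value at least $\theta(q)$. Choose $\gamma$ as in the preceding rule. This rule preserves ordinary schedules.

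**Proposition 1.** *The three methods generate δ-descent sequences with $\delta=\alpha/(2\bar\gamma+3)$, for every problem (2). The limit set of any δ-descent sequence is a continuum of stationary schedules on which $J$ is constant.*

**Proof.** Write $\Delta=q^+-q$. For gradient projection put $D=-\langle\nabla J(q),\Delta\rangle$. The set $\mathcal Q_K$ has diameter at most $\sqrt2$, so the projection inequality gives

$$\|\Delta\|_2^2\le\gamma D,\qquad \theta(q)\le D+\sqrt2\,\|\Delta\|_2/\gamma .$$

Thus $\|\Delta\|_2(\|\Delta\|_2+\theta(q))\le(\bar\gamma+3)D$, which implies (3). The accepted $\gamma$ are bounded below because $\nabla J$ is Lipschitz. Since $D\to0$ along the iteration, also $\theta\to0$.

For the other two rules we have $\|\Delta\|_1\le\sqrt2\gamma$ and $\gamma\le\bar\gamma\theta(q)$, which implies (3). Moreover $J(q^+)\le J(q)-\gamma\theta(q)+O(\gamma^2)$. The accepted step is therefore at least a constant multiple of $\min\{1,\theta(q)\}$, and again $\theta\to0$.

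Finally, (3) gives $\|\Delta_j\|_1\to0$. In a compact metric space, a sequence with vanishing steps has a connected limit set. The remaining assertions follow from the continuity of $J$ and $\theta$. ∎

Our main result is the converse of the second assertion.

**Theorem 1.** *Let $0<\delta<1$. There exist $n$, strictly lower triangular matrices $A_1,A_2,A_3\in\{0,1\}^{n\times n}$ and $x_0\in\mathbb R^n$ with the following property. For every continuum $\mathcal C\subset\mathcal Q_2$ there is $c\in\mathbb R^n$ such that, for $f_k(x)=A_kx$ and $J(q)=\langle c,x^q(1)\rangle$, every δ-descent sequence in $\mathcal Q_3$ with*

$$\int_0^1q_3^0(t)\,dt\ge\delta$$

*satisfies $J(q^j)\to\min J$ and has limit set exactly $\mathcal C$.*

Some restriction on $q^0$ is necessary, since a δ-descent sequence that starts at a global minimizer is constant.

Let $P_0=1,P_1,P_2,\dots$ be the orthonormal Legendre polynomials on $[0,1]$.

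**Theorem 2.** *Let $0<\delta<1$ and $d\ge1$. There exist $n$, strictly lower triangular matrices $A_1,A_2\in\{0,1\}^{n\times n}$ and $x_0$ with the following property. For every continuum $\Gamma\subset\mathbb R^d$ there are a linear terminal cost and a number $\varrho>0$ such that every δ-descent sequence in $\mathcal Q_2$ with $\int_0^1q_2^0\ge\delta$ satisfies $J(q^j)\to\min J$ and has the limit set*

$$\Big\{q\ \Big|\ q_2=\frac\delta2+\varrho\sum_{i=1}^d\zeta_iP_i,\quad q_1=1-q_2,\quad \zeta\in\Gamma\Big\}.$$

**Corollary 1.** *Fix one of the three methods above, together with its parameters. There is a system with three linear modes for which the limit sets of the method, started at $q^0\equiv(\frac13,\frac13,\frac13)$, run through all homeomorphism types of metrizable continua as the linear terminal cost varies. For one of these costs, every two-mode schedule is an accumulation point.*

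**Proof.** Choose $\delta\le1/3$ as in Proposition 1. Every compact metrizable space embeds in the Hilbert cube. The cube embeds in $\mathcal B$ as the set of functions that are constant on each interval $(2^{-i},2^{1-i}]$. Apply Theorem 1 to the image, or to $\mathcal C=\mathcal Q_2$. ∎

**Remark 1.** The theorems also cover the proximal iteration

$$q^{j+1}\in\operatorname*{argmin}_{q\in\mathcal Q_K}\Big\{J(q)+\frac1{2\gamma}\|q-q^j\|_2^2\Big\}$$

associated with the infimal prox convolution of the cost. Here the cost decreases by at least $\|\Delta_j\|_2^2/(2\gamma)$, and $\theta(q^{j+1})\le\sqrt2\|\Delta_j\|_2/\gamma$. If $\theta$ is 1-Lipschitz in $L^2$, we obtain a δ-descent sequence with $\delta=1/(4\gamma+3)$. This Lipschitz bound can be arranged by scaling $c$ down. Indeed, a δ-descent sequence for $aJ$ with $0<a\le1$ is also one for $J$.

## 4. A differential equation that generates a prescribed continuum

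Fix a continuum $\mathcal C\subset\mathcal B$. We call a quantity *absolute* if it depends at most on $K$, $d$ and $\delta$. In particular it does not depend on $\mathcal C$ or on the parameter $\eta$ introduced below. The letter $C$ denotes absolute constants that may change from line to line, and the constants in $O(\cdot)$ are absolute.

We use the following result.

**Theorem (Bournez and Pouly [15, Theorem 1.3]).** *There is a fixed polynomial vector field $V$ on some $\mathbb R^{N_0}$ with the following property. For all continuous functions $a:\mathbb R\to\mathbb R$ and $e:\mathbb R\to(0,\infty)$, the equation $Y'=V(Y)$ has a solution on $\mathbb R$ with $|Y_1(\tau)-a(\tau)|\le e(\tau)$ for all $\tau$.*

**Lemma 1.** *There are absolute $N$, $L$ and absolute polynomial maps $F,G:\mathbb R^N\to\mathbb R^N$ with the following property. For every $\mathcal C$ there exist $R_0>0$ and a smooth map $Z:[0,1]\times[0,\infty)\to\mathbb R^N$ such that*

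$$\partial_tZ=F(Z),\qquad\partial_\sigma Z=G(Z),\qquad 0\le Z_1\le1,$$

$$|Z|+\|DF(Z)\|\le R_0+L\sigma,\qquad\|DG(Z)\|\le L. \tag{4}$$

*As $\sigma\to\infty$, we have $\sup_t|\partial_\sigma Z_1(t,\sigma)|\to0$, and the limit set of $Z_1(\cdot,\sigma)$ is $\mathcal C$.*

**Proof.** *Step 1: a dense family.* For $a\in\mathbb R^3$ put $\kappa=1+a_2^2$ and

$$S=\int_0^{a_1t}\frac{\kappa\,dx}{\cos^2x+\kappa^2\sin^2x},\qquad\psi_a(t)=\frac12\Big(1+\cos\frac{a_3}{1+S^2}\Big).$$

The function $S$ is the continuous branch of $\arctan(\kappa\tan a_1t)$. Let $a_1=\pi I$ with $I\in\mathbb N$, and let $a_2\to\infty$. Then $S\to\pi(i+\frac12)$ on $(i/I,(i+1)/I)$.

Since $\pi$ is transcendental, the numbers $(1+\pi^2(i+\frac12)^2)^{-1}$, $0\le i<I$, are linearly independent over $\mathbb Q$. By Kronecker's theorem, a choice of $a_3$ brings the $I$ limiting values of $\psi_a$ arbitrarily close to any given values in $[0,1]$. Hence the functions $\psi_a$ are $L^2$-dense in $\mathcal B$.

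*Step 2: a path of parameters.* Any two points of $\mathcal C$ are joined by arbitrarily fine finite chains in $\mathcal C$. Running through finer and finer finite nets, we obtain a sequence in $\mathcal C$ with vanishing steps whose limit set is $\mathcal C$. Approximate its $i$-th term within $1/i$ by some $\psi_{a^i}$. The polygon with the vertices $\psi_{a^i}$ has limit set $\mathcal C$.

For $u=(u_0,a,a')\in\mathbb R^7$ put

$$\Psi(t,u)=\psi_a(t)\cos^2u_0+\psi_{a'}(t)\sin^2u_0\in[0,1].$$

There is a continuous path $u(\tau)$, $\tau\ge0$, along which $\Psi(\cdot,u(\tau))$ traverses the polygon. To obtain it, alternately increase $u_0$ by $\pi/2$ and reset the triple whose weight is zero.

Apply the Bournez–Pouly theorem to the seven components of $u$, and adjoin the coordinate $\tau$. This gives a solution $Y(\tau)$ of a fixed polynomial system, seven of whose coordinates form an approximation $\tilde u$ of $u$. We choose the tolerance so that $\sup_t|\Psi(t,\tilde u(\tau))-\Psi(t,u(\tau))|\to0$ as $\tau\to\infty$.

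*Step 3: polynomial equations.* Let the vector $X(t,u)$ consist of $\Psi$ (its first entry), $t$, $\cos u_0$, $\sin u_0$ and, for each of the two triples, the functions

$$\cos a_1t,\quad\sin a_1t,\quad U=\frac1{\cos^2a_1t+\kappa^2\sin^2a_1t},\quad S,\quad\frac1{1+S^2},\quad\cos\frac{a_3}{1+S^2},\quad\sin\frac{a_3}{1+S^2}.$$

We have

$$\partial_tS=a_1\kappa U,\qquad \partial_{a_1}S=t\kappa U,\qquad \partial_{a_2}S=2a_2U\sin (a_1t)\cos (a_1t).$$

Thus all first derivatives of $X$ are polynomials in $(X,u)$. Also $|X|\le C(1+|u|)$.

Put $R=(1+|Y|^2)^{1/2}$, $\rho=R^{-2}$ and $Z=(X(t,\tilde u),Y,\rho)$. Then $|Z|\le CR$, and

$$\partial_tZ=F(Z),\qquad\partial_\tau Z=G_0(Z)$$

with absolute polynomial maps of degree at most $\nu_0$, for some $\nu_0\ge1$.

Change the time by $d\tau/d\sigma=\rho^{\nu_0+1}$, $\tau(0)=0$. The speed is a smooth function of $\tau$ with values in $(0,1]$, so this change is a bijection of $[0,\infty)$. The map $G=\rho^{\nu_0+1}G_0$ is polynomial, because $\rho$ is a coordinate of $Z$. It satisfies

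$$|G(Z)|\le CR^{-\nu_0-2},\qquad\|DG(Z)\|\le C.$$

It follows that $dR^{\nu_0}/d\sigma\le C$. Since $|Z|+\|DF(Z)\|\le CR^{\nu_0}$, we obtain (4). Finally, $R\ge\tau\to\infty$ gives $G(Z)\to0$ uniformly in $t$. ∎

We next compress the half-line $\sigma\ge0$ into the control horizon by means of a small parameter $s>0$. Put

$$\mu=\mu(s):=\frac{\eta}{\eta+s},\qquad\text{so that}\quad 0<\mu<1,\quad|\mu'|\le\mu/s.$$

From now on $\eta>0$ is so small that

$$\eta(1+R_0)\le1,\qquad\mu(s)R_0\le\log(1/s)\quad\text{for }0<s\le\tfrac12. \tag{5}$$

This is possible: the second inequality is automatic for $s\le e^{-R_0}$, and $\mu\le\eta e^{R_0}$ otherwise. The factor $\mu$ serves to switch off all nonlinear terms when $s$ is much larger than $\eta$.

Let $\nu\ge1$ bound the degrees of $F$ and $G$, and put

$$\bar y_s(t)=\mu Z\big(\mu^\nu t,\ \mu^\nu\log(1+t/s)\big),\qquad\Phi(t,s,y)=\mu^{\nu+1}\Big(F(y/\mu)+\frac{G(y/\mu)}{t+s}\Big).$$

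Then $\bar y_s'=\Phi(t,s,\bar y_s)$. The map $\Phi$ is an absolute polynomial in $\mu$, $(t+s)^{-1}$ and $y$, and it is divisible by $\mu$. By (4) and (5), for $s\le\frac12$,

$$0\le\bar y_{s,1}\le1,\qquad\|\bar y_s\|_\infty+\int_0^1\|\partial_y\Phi(t,s,\bar y_s)\|\,dt\le C\log(1/s). \tag{6}$$

Moreover,

$$\text{the limit set of }\bar y_{s,1}\text{ as }s\to0\text{ is }\mathcal C. \tag{7}$$

To see this, put $\sigma=\log(1+1/s)$ and fix $t>0$. We have $1-\mu\le s/\eta$, while $|\partial_tZ|$ grows at most like a power of $\log(1/s)$ on the relevant range. The second argument of $Z$ in $\bar y_s(t)$ differs from $\sigma$ by at most $\log(1/t)+o(1)$, and $\partial_\sigma Z_1\to0$. Hence $\bar y_{s,1}(t)-Z_1(t,\sigma)\to0$. Dominated convergence and Lemma 1 give (7).

We now replace the vector equation for $\bar y_s$ by a single scalar equation. For an integer $M\ge3$ put $\omega=s^{-M}$. For $w\in\mathbb C^N$ define

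$$y_l=\omega(|w_l|^2-1),\qquad g(t,s,w)=\omega^{-1}\sum_{k=1}^N\Phi_k(t,s,y)\operatorname{Re}w_k. \tag{8}$$

Consider $N$ oscillators driven by the same real input:

$$w_l'=\mathrm i\,l\omega\,w_l+g(t,s,w),\qquad w_l(0)=1+\frac{\bar y_{s,l}(0)}{2\omega},\qquad l=1,\dots,N. \tag{9}$$

Below, $0<s\le s_*$, where $s_*\le\delta/2$ is absolute and is decreased finitely many times. This allows us to absorb absolute factors into powers $s^{-C}$.

**Lemma 2.** *For a suitable absolute $M$, the solution of (9) exists on $[0,1]$ and satisfies*

$$|y(t)-\bar y_s(t)|\le s^2,\qquad|w_l(t)-e^{\mathrm il\omega t}|\le s^2. \tag{10}$$

*Every solution $\tilde w$ of the linearization of (9) along this solution, with an additional forcing term $f$, satisfies*

$$\|\tilde w\|_\infty\le s^{-C}\big(|\tilde w(0)|+\|f\|_1\big). \tag{11}$$

**Proof.** Until $M$ is chosen, all constants are independent of $M$. By (6) we may assume $|\bar y_s|+1\le1/s$. Choose $C_0\ge0$ so that $\Phi$ and its derivatives in $(t,y)$ of order at most two are bounded by $s^{-C_0}$ for $|y|\le1/s$.

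We have $|y(0)-\bar y_s(0)|\le s^{M-2}$. For large $M$, consider the maximal initial interval on which $|y-\bar y_s|\le s^{C_0+2}$. On this interval $|w_l|^2\le2$ and $|g|\le s^{M-C}$. Furthermore,

$$y_l'=2\omega g\operatorname{Re}w_l=\Phi_l\Big(1+\frac{y_l}\omega\Big)+\sum_k\Phi_k\operatorname{Re}(w_kw_l)+\sum_{k\ne l}\Phi_k\operatorname{Re}(\bar w_kw_l).$$

In particular, $y'$ and the total time derivative of $\Phi(t,s,y(t))$ are bounded by $s^{-C}$.

Each product $\Pi$ in the last two sums satisfies $\Pi'=\mathrm i(l\pm k)\omega\Pi+O(|g|)$ with $l\pm k\ne0$. Solving for $\Pi$ and integrating by parts gives $|\int_0^t\Phi_k\Pi|\le s^{M-C}$. Consequently,

$$\Big|y(t)-\bar y_s(0)-\int_0^t\Phi(\tau,s,y(\tau))\,d\tau\Big|\le s^{M-C}.$$

On the same interval,

$$|\Phi(t,s,y)-\Phi(t,s,\bar y_s)|\le\big(\|\partial_y\Phi(t,s,\bar y_s)\|+1\big)|y-\bar y_s|.$$

Gronwall's inequality and (6) yield $|y-\bar y_s|\le s^{M-C}$. We also have

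$$|w_l-e^{\mathrm il\omega t}|\le|w_l(0)-1|+\int_0^t|g|\le s^{M-C}.$$

Fix $M\ge C+C_0+3$. Then the maximal interval is $[0,1]$, and (10) holds.

By (8), $\|\partial_wg\|\le C\|\partial_y\Phi\|+C|\Phi|/\omega$ along the solution. Hence $\int_0^1\|\partial_wg\|\le C\log(1/s)$. The terms $\mathrm il\omega\tilde w_l$ do not contribute to the derivative of $|\tilde w|^2$, so Gronwall's inequality gives (11). ∎

Introduce the differential operators

$$\Lambda=\prod_{l=1}^N(\partial_t^2+l^2\omega^2),\qquad\Lambda_l=(\partial_t+\mathrm il\omega)\prod_{k\ne l}(\partial_t^2+k^2\omega^2).$$

For a real function $z$ put $w[z]=(\Lambda_1z,\dots,\Lambda_Nz)$. Then

$$w_l[z]'=\mathrm il\omega\,w_l[z]+\Lambda z.$$

The symbols of the $\Lambda_l$ and their conjugates are multiples of the Lagrange basis for the nodes $\pm\mathrm il\omega$. Hence $(z,z',\dots,z^{(2N-1)})\mapsto w[z]$ is a real-linear bijection from $\mathbb R^{2N}$ onto $\mathbb C^N$. By homogeneity, the entries of this map and of its inverse are absolute multiples of integer powers of $\omega$. The solution of (9) is therefore $w[z_s]$, where $z_s$ is a real solution of

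$$\Lambda z=g(t,s,w[z]). \tag{12}$$

Repeated differentiation expresses each $z_s^{(i)}$ as an absolute polynomial in $s$, $s^{-1}$, $\mu$, $(t+s)^{-1}$, $\operatorname{Re}w$ and $\operatorname{Im}w$. The derivative $\partial_sw$ solves the linearized system, with initial value and forcing bounded by $s^{-C}$. By (11), there are absolute $C_i$ with

$$\|z_s^{(i)}\|_\infty+\|\partial_sz_s^{(i)}\|_\infty\le s^{-C_i},\qquad i=0,1,\dots \tag{13}$$

Moreover, each $z_s^{(i)}(0)$ is an absolute polynomial in $s$, $s^{-1}$, $\mu$ and $\mu Z(0,0)$.

## 5. Construction of the switched-mode OCP

We treat both theorems together. For $K=3$ put $d=0$ and $v=q_3$. For $K=2$ put $v=q_2-\delta/2$. Let $p=d+2$ and

$$\xi_i(q)=\langle v,P_i\rangle\quad(0\le i<p),\qquad s=s(q):=\xi_0(q)=\int_0^1v\,dt\le1.$$

Thus the parameter $s$ becomes an affine function of the schedule.

To store $z_s$ in $v$ while leaving the moments $\xi_i$ free, put $\ell=2N+p+1$ and

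$$(Bv)(t)=\frac{(-1)^p}{(\ell-1)!}\int_0^t\partial_\tau^p\big[(t-\tau)^{\ell-1}\tau^p\big]\,v(\tau)\,d\tau.$$

The kernel is a polynomial divisible by $(t-\tau)^{2N}$. Hence the derivatives $(Bv)^{(i)}$, $i\le2N$, are Volterra integrals of $v$ with polynomial kernels, and they vanish at $t=0$. For $v\in C^p$, integration by parts produces no boundary terms and gives

$$(Bv)(t)=\int_0^t\frac{(t-\tau)^{\ell-1}}{(\ell-1)!}\,\tau^pv^{(p)}(\tau)\,d\tau. \tag{14}$$

By density, $(Bv)^{(\ell)}=t^pv^{(p)}$ in the sense of distributions for every $v\in L^1$. So $Bv=0$ only if $v$ is a polynomial of degree less than $p$.

On the linear span of the differences of schedules define

$$\|h\|_w=\|Bh_K\|_{H^{2N}}+\sum_{i<p}|\langle h_K,P_i\rangle|+(K-2)\Big\|\int_0^\cdot h_1\Big\|_2.$$

By the preceding observation this is a norm, and $\|h\|_w\le C\|h\|_1$. It tends to zero on weakly null sequences. By compactness it metrizes the weak topology of $\mathcal Q_K$.

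Let $T_s$ be the Taylor polynomial of $z_s$ at $t=0$ of degree $\ell+p-1$. Fix an absolute integer $M_1\ge C_{\ell+p}+2$. With a schedule $q$ such that $s=s(q)>0$ we associate

$$z=T_s+s^{-M_1}Bv,\qquad w=w[z],\qquad y_1=\omega(|w_1|^2-1).$$

For $s>s_*$, the polynomial $T_s$ is defined by the same rational expressions. Introduce the residuals

$$E_1=(t+s)\big(\Lambda z-g(t,s,w)\big),\qquad E_2=\xi_{p-1}-s^2\operatorname{Re}w_1(1),$$

$$E_3=\begin{cases}\displaystyle\int_0^t\big(q_1-3s-(1-9s)\mu y_1\big)\,d\tau,&K=3,\\[3mm]\big(\xi_i-c_0\langle\mu y_1,P_i\rangle\big)_{i=1}^d,&K=2,\end{cases}$$

where $c_0=\delta/(8\sum_{i=1}^d\|P_i\|_\infty)$ in the case $K=2$. Put

$$E(q)=\big(s(\eta+s)\big)^{M_2}(E_1,E_2,E_3),$$

with an absolute integer $M_2$ that clears all denominators. Then $E$ is defined on all of $\mathcal Q_K$. It takes values in the Hilbert space $L^2\times\mathbb R\times L^2$ or $L^2\times\mathbb R\times\mathbb R^d$.

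The derivative $z^{(2N)}$ enters $E$ linearly, and $H^{2N}\subset C^{2N-1}$. Hence $E$ is a continuous polynomial map of the variables that occur in $\|\cdot\|_w$. Its coefficients are absolute polynomials in $\eta$ and $\eta Z(0,0)$, and these two quantities are bounded by (5). Therefore, on $\mathcal Q_K$,

$$\|E(q)\|\le C,\quad\|DE(q)h\|\le C\|h\|_w,\quad\|DE(q)h-DE(q')h\|\le C\|q-q'\|_w\|h\|_w. \tag{15}$$

Let $E^0$ be the map obtained by setting $\eta=0$. Then $\mu=0$ and $g=0$ for $s>0$, so $E^0$ is *affine on every slice* $\{s(q)=\text{const}>0\}$. In addition,

$$\|DE(q)h-DE^0(q)h\|\le C\eta(1+R_0)\|h\|_w. \tag{16}$$

The next lemma describes the floor of the valley.

**Lemma 3.** *There are an absolute integer $b\ge M$ and a curve $s\mapsto q_s\in\mathcal Q_K$, $0<s\le s_*$, of class $C^1$ with values in $L^\infty$, with the following properties.*

*(a) $s(q_s)=s$, $E(q_s)=0$ and $\|\partial_sq_s\|_\infty\le s^{-b}$.*

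*(b) $\xi_{p-1}(q_s)=s^2\big(\cos s^{-M}+O(s)\big)$.*

*(c) If $s(q)=s$ and $h=q-q_s$, then $\|h\|_w\le s^{-b}\|DE(q_s)h\|$.*

*(d) For $K=3$, the limit set of $q_s$ as $s\to0$ is $\mathcal C$. For $K=2$, it consists of the schedules with $q_2=\delta/2+c_0\sum_{i=1}^d\langle\chi,P_i\rangle P_i$, $\chi\in\mathcal C$.*

**Proof.** Prescribe

$$v_s^{(p)}(t)=s^{M_1}t^{-p}(z_s-T_s)^{(\ell)}(t)=s^{M_1}\int_0^1\frac{(1-a)^{p-1}}{(p-1)!}\,z_s^{(\ell+p)}(at)\,da.$$

By (13), $|v_s^{(p)}|\le s^2$. By (14), $Bv_s=s^{M_1}(z_s-T_s)$, whatever the $p$ moments of $v_s$ are. Choose $\xi_0=s$. The function $z$ associated with the schedule is then $z_s$, and $E_1=0$ by (12). The equations $E_2=0$ and $E_3=0$ determine the other moments and, for $K=3$, the component $q_1$. The remaining component is determined by $\sum_kq_k=1$.

A function differs from its projection onto the polynomials of degree less than $p$ by at most $C$ times the supremum of its $p$-th derivative. Hence, uniformly in $t$,

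$$v_s=s+\sum_{i=1}^d\xi_iP_i+O(s^2).$$

By (6) and (10), $-s^2\le\mu y_1\le1+s^2$. For $K=3$ this gives $s/2\le q_3\le2s$ and $2s\le q_1\le1-5s$. For $K=2$ it gives $\delta/4\le q_2\le3\delta/4+2s$. Thus $q_s\in\mathcal Q_K$.

The derivative bound in (a) follows from (13) and the explicit formulas. Property (b) follows from (10). Property (d) follows from (7), (10) and $\mu\to1$.

To prove (c), note that $s$ is constant in the direction $h$. The variation of $z$ is $\tilde z=s^{-M_1}Bh_K$. The vector $w[\tilde z]$ vanishes at $t=0$ and solves the linearization of (9), with forcing $DE_1(q_s)h/(t+s)$ in each component. By (11), the derivatives of $\tilde z$ of order less than $2N$ are bounded by $s^{-C}\|DE(q_s)h\|$. The linearized scalar equation gives the same bound for $\|\tilde z^{(2N)}\|_2$. The components $DE_2(q_s)h$ and $DE_3(q_s)h$ then bound the remaining terms of $\|h\|_w$. ∎

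For $0<s(q)\le s_*$ write $h(q)=q-q_{s(q)}$. Given $0<\varepsilon<s_*$, define

$$\mathcal T=\{q\mid\varepsilon\le s(q)\le s_*\}\ \cup\ \{q\mid0<s(q)<\varepsilon,\ \|h(q)\|_w\le s(q)^{b+1}\}.$$

This set consists of a full layer of $\mathcal Q_K$, followed by a thin tube around the floor.

**Lemma 4.** *If $\eta$ is sufficiently small, depending on $\varepsilon$ and $\mathcal C$, then every $q\in\mathcal T$ satisfies, with $s=s(q)$ and $h=h(q)$,*

$$\|h\|_w\le2s^{-b}\|E(q)\|,\qquad\langle E(q),DE(q)h\rangle\ge\tfrac12\|E(q)\|^2. \tag{17}$$

**Proof.** Put $A=DE(q_s)h$, so that $\|A\|\ge s^b\|h\|_w$. We claim that

$$\|DE(q')h-A\|\le\tfrac15\|A\|$$

for all $q'$ on the segment from $q_s$ to $q$.

If $s<\varepsilon$, then (15) bounds the left side by $Cs^{b+1}\|h\|_w$. This suffices when $s_*$ is small.

If $s\ge\varepsilon$, we use $DE^0(q')h=DE^0(q_s)h$. By (16), the left side is at most $C\eta(1+R_0)\|h\|_w$. For small $\eta$ this is at most $\varepsilon^b\|h\|_w/5$.

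Integration along the segment gives $\|E(q)-A\|\le\|A\|/5$. Hence

$$\|E(q)\|\ge\tfrac45\|A\|,\qquad\|DE(q)h-E(q)\|\le\tfrac25\|A\|\le\tfrac12\|E(q)\|.$$

Both inequalities in (17) follow. ∎

We can now define the cost. Put $m=2b+3$ and decrease $s_*$ so that $2\cdot4^ms_*\le1$. Let $\varepsilon\le s_*/4$ be a small absolute number, to be fixed in Section 6. Set

$$J(q)=\delta\Big(W(s)\|E(q)\|^2+\tfrac12(\varepsilon s)^{2m}\Big),\qquad W(s)=\Big(\frac{1-s}{1-s_*/2}\Big)^{M_3}. \tag{18}$$

Then $J\ge0$ on $\mathcal Q_K$, and $W\ge1$ for $s\le s_*/2$. As $M_3\to\infty$, both $W$ and $W'$ tend to zero uniformly on $[s_*,1]$. If $s(q)\ge s_*$ and $q'$ is any schedule with $s(q')=0$, then (15) gives

$$\langle\nabla J(q),q-q'\rangle=\delta m(\varepsilon s)^{2m}+O(W+|W'|).$$

We can therefore choose an absolute integer $M_3$ such that

$$J(q)\le\delta\varepsilon^{2m}\quad\text{and}\quad\theta(q)>0\qquad\text{whenever }s(q)\ge s_*. \tag{19}$$

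The constants are chosen in the order $M,M_1,M_2,b,m,s_*,\varepsilon,M_3,\eta$. Only $\eta$ depends on $\mathcal C$.

**Lemma 5.** *There are absolute strictly lower triangular matrices $A_k$ with entries $0$ and $1$, and an absolute vector $x_0$, such that for every $\mathcal C$ the functional (18) has the form $\langle c,x^q(1)\rangle$.*

**Proof.** For words $\mathsf a$ over $\{1,\dots,K\}$ define the iterated integrals

$$x_\emptyset=1,\qquad x_{\mathsf ak}(t)=\int_0^tq_k(\tau)x_{\mathsf a}(\tau)\,d\tau. \tag{20}$$

Their linear span $\mathcal S$ is closed under products, by integration by parts. It is closed under $X\mapsto\int_0^tq_kX$. Since $\sum_kq_k=1$, it is also closed under $X\mapsto\int_0^tX$. Thus $\mathcal S$ contains $t$, $\int_0^tq_1$, all moments $\int_0^t\tau^iv$, and $(Bv)^{(i)}$ for $i\le2N$.

Each component of $E$ is therefore a finite sum of terms $X(t)X'(1)$ with $X,X'\in\mathcal S$. It follows that $J$ is a linear combination of the values $x_{\mathsf a}(1)$. All degrees in the construction are absolute, so the lengths of the words involved have an absolute bound.

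Order the words up to this bound by length. Then (20) is a system $\dot x=\sum_kq_kA_kx$ of the required form, with $x_0=(1,0,\dots,0)^T$. ∎

## 6. Asymptotic analysis of the descent sequences

We first show that the valley contains no stationary schedule. For $q\in\mathcal T$, compare $q$ with $q_{s(q)}$ and use (17). This gives

$$\theta(q)\ge\langle\nabla J(q),h(q)\rangle\ge\delta W(s)\|E(q)\|^2. \tag{21}$$

If $h(q)\ne0$, the right side is positive by (17). If $q=q_s$, we use that $J(q_s)=\frac\delta2(\varepsilon s)^{2m}$ has a positive derivative in $s$. Then $\langle\nabla J(q_s),q_s-q_{s'}\rangle>0$ for $s'$ slightly smaller than $s$. Hence

$$\theta>0\quad\text{on }\mathcal T. \tag{22}$$

Monotonicity of the cost alone would not keep a sequence in $\mathcal T$. The sequence could move down the valley at a nearly constant height and so climb over the walls. The next lemma excludes this. Far above the floor, (3) and (21) make $\log J$ decrease in proportion to the distance travelled, and by Lemma 3(b) this distance is very large.

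Let $(q^j)$ be a δ-descent sequence for (18) with $s(q^0)\ge s_*$. Write $s_j=s(q^j)$, and define $r_j\ge0$ by $J(q^j)=\delta r_j^{2m}$. By (3), (18) and (19),

$$\varepsilon\ge r_0\ge r_1\ge\cdots,\qquad|s_{j+1}-s_j|\le\|\Delta_j\|_1\le r_j^m,\qquad\|E(q^j)\|\le r_j^m\ \text{ if }s_j\le s_*/2. \tag{23}$$

**Lemma 6.** *For a sufficiently small absolute $\varepsilon$, the following hold for all $j$.*

*(i) $s_j>0$ and $s_j\ge r_j/2$.*

*(ii) If $s_j\le s_*/2$, then $\|h(q^j)\|_w\le s_j^{b+2}$. In particular, $q^j\in\mathcal T$ in this case.*

**Proof.** The constants in this proof do not depend on $\varepsilon$, $M_3$ or $\eta$. Both statements hold for $j=0$. Assume that they hold up to the index $j$. By (23),

$$|s_{j+1}-s_j|\le r_j/4\le s_j/2,\qquad\text{so}\qquad s_{j+1}\ge s_j/2\ge r_{j+1}/4.$$

In particular $s_{j+1}>0$.

*Proof of (ii) for $j+1$.* Let $s_{j+1}\le s_*/2$. If $s_{j+1}\ge\varepsilon$, then $q^{j+1}\in\mathcal T$ by definition. Otherwise $s_j\le2\varepsilon\le s_*/2$. The induction hypothesis and Lemma 3(a) then give

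$$\|h(q^{j+1})\|_w\le s_j^{b+2}+C\big(1+(s_j/2)^{-b}\big)(2s_j)^m\le Cs_j^{b+2}\le s_{j+1}^{b+1}$$

for small $\varepsilon$. So $q^{j+1}\in\mathcal T$ in both cases. Now (17) and (23) improve the bound to

$$\|h(q^{j+1})\|_w\le2s_{j+1}^{-b}(4s_{j+1})^m\le s_{j+1}^{b+2}.$$

*Proof of (i) for $j+1$.* Suppose that $s_{j+1}<r_{j+1}/2$. Let $i\le j$ be the last index with $s_i\ge r_i$. It exists because $s_0\ge s_*\ge r_0$. Put $r=r_i$, so that $0<r\le\varepsilon$. Let $l\le j+1$ be the first index after $i$ with $s_l<r/2$. By (23),

$$s_{i+1}\ge\tfrac34r,\qquad\tfrac14r\le s_k<r_k\le r\quad\text{for }i<k\le l. \tag{24}$$

Statement (ii) applies to all these indices. Together with Lemma 3(b), it gives

$$\xi_{p-1}(q^k)=s_k^2\big(\cos s_k^{-M}+O(r)\big),\qquad i<k\le l.$$

Between $k=i+1$ and $k=l$, the phase $s_k^{-M}$ goes from at most $(4/3)^Mr^{-M}$ to at least $2^Mr^{-M}$. It therefore passes at least $r^{-M}$ consecutive multiples of $\pi$. In one step it changes by at most $Cr^{m-M-1}\le Cr$.

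For small $\varepsilon$, the values of $\xi_{p-1}$ at the first passages of these multiples alternate in sign and have modulus at least $r^2/32$. Since $M\ge3$, there is an absolute $c_1>0$ such that

$$\sum_{k=i+1}^{l-1}\|\Delta_k\|_1\ge c_1r^{2-M}\ge c_1/\varepsilon. \tag{25}$$

For the same indices $s_k<r_k$, so the second term of (18) is at most $J(q^k)/2$. By (21), $\theta(q^k)\ge J(q^k)/2$. Inequality (3) now yields

$$J(q^{k+1})\le J(q^k)\exp\big(-\tfrac\delta2\|\Delta_k\|_1\big).$$

Multiplying these inequalities and using (25), we get

$$r_l\le r\exp\Big(-\frac{c_1\delta}{4m\varepsilon}\Big)<\frac r4$$

for small $\varepsilon$. This contradicts (24). ∎

**Proof of Theorems 1 and 2.** For Theorem 1 take $K=3$ and the given $\mathcal C$. For Theorem 2 take $K=2$ and

$$\mathcal C=\Big\{\tfrac12+\varrho_0\sum_{i=1}^d\zeta_iP_i\ \Big|\ \zeta\in\Gamma\Big\},$$

where $\varrho_0>0$ is so small that $\mathcal C\subset\mathcal B$. Put $\varrho=c_0\varrho_0$. In both cases Lemma 5 provides the system and the cost vector. The assumption on $q^0$ gives $s_0\ge\delta/2\ge s_*$, so Lemma 6 applies.

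Let $q^*$ be an accumulation point of $(q^j)$. It is stationary by Proposition 1, and $s(q^*)\ge0$ by Lemma 6(i). By (19), $s(q^*)<s_*$.

Suppose that $s(q^*)>0$. If $s(q^*)\ge\varepsilon$, then $q^*\in\mathcal T$ by definition. If $s(q^*)<\varepsilon$, then $q^*\in\mathcal T$ by passing to the limit in Lemma 6(ii). Both cases contradict (22). Hence $s(q^*)=0$, and by compactness $s_j\to0$.

Lemma 6(ii) now gives $\|q^j-q_{s_j}\|_w\to0$. For large $j$ and every $s$ between $s_j$ and $s_{j+1}$, Lemma 3(a), Lemma 6(i) and (23) give

$$\|q_s-q_{s_j}\|_\infty\le(s_j/2)^{-b}(2s_j)^m\to0.$$

For every $j_0$, the intervals between $s_j$ and $s_{j+1}$ with $j\ge j_0$ cover $(0,s_{j_0}]$. Therefore $(q^j)$ has the same limit set as the curve $q_s$ for $s\to0$. By Lemma 3(d), this is the asserted set.

Finally, $J\ge0$, $J(q_s)\to0$, and $J$ is weakly continuous. So $J$ vanishes on the limit set, and $J(q^j)\to0=\min J$. ∎

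## 7. Concluding remarks

For the methods of Definition 1, compactness and connectedness are the only topological restrictions on a limit set, even with three linear modes and a linear cost. The state (20) contains the primitives of the schedule. Hence the trajectories $x^{q^j}$ have a uniform limit set homeomorphic to that of the schedules, and they fail to converge whenever that set has more than one point. Meanwhile the cost tends to its global minimum and the optimality function tends to zero, so the usual stopping tests do not detect the effect.

The effect is infinite-dimensional. On any fixed time grid, (18) is a polynomial on a polytope, and gradient projection with a small constant step converges by [10]. Our results do not conflict with convergence theorems that assume convexity or a quadratic control cost. They show that polynomial data cannot replace such assumptions.

The systems constructed here have very large dimension, and we do not claim that their behaviour is generic. The system and the cost depend on δ. Methods that violate (3) are not covered; this may be the case for global line searches, unbounded trial steps and momentum. We do not know whether infinite-dimensional continua can be prescribed with only two modes.
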